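# Which Delays Suffice for Estimating Dependence?

Claude

*Autonomous unpublished manuscript*

## Abstract

The dependence between two data streams can be estimated by discriminating simultaneous pairs from delayed pairs. We determine the worst-case bias of this method for ergodic streams when the delays come from an arbitrary set $S$. On fixed finite alphabets, a dependence of size $t$ can be read as $t^{p(S)+o(1)}$ and no less, where $p(S)$ is given by a filter design problem. We show that every exponent in $[1,\infty]$ occurs. If $S$ guarantees any fixed fraction of one standard $f$-divergence, then it guarantees all of every $f$-divergence, and one online schedule of delays is consistent for all streams. For streams without periodic components, good delays may always exist although no schedule is consistent.

## 1 Introduction

Deciding how strongly two signals depend on each other is a routine task in data analysis. An $f$-divergence turns it into a comparison between a joint distribution and the product of its marginals. Song, Reid, Williamson and Smola [1] make this comparison with a classifier. The observed pairs $(W_i,Z_i)$ form one class, and delayed pairs $(W_i,Z_{i-\tau})$ stand in for the product. They advise taking $\tau$ large.

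For a mixing stream on a finite alphabet this advice is sound. A signal with a persistent rhythm, however, can remember its past at arbitrarily long lags. The natural remedy is to try or pool many delays, say all powers of two or all primes. We ask which sets of delays are enough, and how much dependence the others can miss.

Time shifts are a standard source of surrogate data [2, 3], and they give valid tests of the hypothesis that two whole processes are independent [4, 5]. These guarantees do not concern the value reported for a dependent pair. In ergodic theory, a given averaging scheme is known to converge for every system exactly when its Fourier transforms tend to zero at every nonzero frequency [6, 7]. Linear bounds on the atoms of a measure in terms of a subset of its Fourier coefficients are also classical [8, 13], and our case $p(S)=1$ is close to them. Nearest to our examples are sets that have strong recurrence or density properties and yet fail to average [9, 10]. To our knowledge, the power law below, and the fact that its exponent is arbitrary, are new.

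Section 2 relates delays to filters and gives the power law. Section 3 characterizes the sets that lose nothing and gives an algorithm for them. We then construct sets with every exponent (Section 4) and treat streams without periodic components (Section 5). All results concern bias and consistency, not sampling rates. Proofs are in the Appendix.

## 2 Relation between Delays and Filters

**Paired Streams** A *stream* is a stationary ergodic process $(W_i,Z_i)_{i\in\mathbb Z}$. Alphabets are finite unless stated otherwise. Let $P_\tau$ be the law of $(W_0,Z_{-\tau})$, and let $\Pi$ be the product of the marginals. For convex $f$ with $f(1)=0$, write $I_f(Q,R)=\int f(dQ/dR)\,dR$, with the usual conventions where $R$ vanishes [14].

For a nonempty $S\subseteq\{1,2,\dots\}$, the true dependence and its largest *reading* are
$$I_f:=I_f(P_0,\Pi),\qquad I_f^S:=\sup_{\tau\in S}I_f(P_0,P_\tau).$$
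By convexity, no mixture $P_h=\sum_\tau h(\tau)P_\tau$ of delays in $S$ reads more than $I_f^S$. For the variational divergence, $f(u)=|u-1|$, we write $V$ and $V^S$.

**Filters** Put $e(\theta)=e^{2\pi i\theta}$ and identify the circle with $(-\frac12,\frac12]$. A *$(\delta,\epsilon)$-filter on $S$* is a finitely supported $h:S\to\mathbb R$ whose transform $\hat h(\theta)=\sum_\tau h(\tau)e(\tau\theta)$ satisfies
$$\hat h(0)=1,\qquad |\hat h(\theta)|\le\epsilon\quad\text{for }|\theta|\ge\delta .$$
Its *gain* is $\|h\|_1\ge1$. With $\inf\emptyset=\infty$, define
$$\Lambda_S(\epsilon):=\sup_{\delta>0}\ \inf\{\|h\|_1: h\text{ is a }(\delta,\epsilon)\text{-filter on }S\},$$
$$p(S):=1+\lim_{\epsilon\to0}\frac{\log\Lambda_S(\epsilon)}{\log(1/\epsilon)}. \tag{1}$$
Lemma 2 shows that the limit exists. Our first theorem says that this number governs the bias.

**Theorem 1** *Fix two alphabets with at least two letters each. Let $f(u)$ be $|u-1|$, $(\sqrt u-1)^2$ or $u\log u$, and let $\psi(t)$ be the infimum of $I_f^S$ over streams with $I_f\ge t$. Then, for every $S$,*
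$$\lim_{t\to0}\frac{\log\psi(t)}{\log t}=p(S).$$

**Correlation Sequences** Let $\mathcal B$ be the set of real sequences $b(\tau)=\int e(\tau\theta)\,d\nu(\theta)$, where $\nu$ is a complex measure on the circle. Let $\|b\|$ be the total variation of $\nu$. Then $\sup|b|\le\|b\|$ and $\|bb'\|\le\|b\|\|b'\|$. The indicator of a single integer has norm one and an atomless measure.

The *mean* $M(b):=\nu(\{0\})$ is the limit of the averages of $b$ over any intervals whose lengths tend to infinity. By the spectral and ergodic theorems, $b(\tau)=P_\tau(A\times B)$ belongs to $\mathcal B$, and
$$\|b\|\le\sqrt{\Pi(A\times B)},\qquad M(b)=\Pi(A\times B). \tag{2}$$

**Lemma 2** *The limit in (1) exists. Moreover, $p(S)$ is the least $p\ge1$ such that*
$$\sup_S|b|\ge|M(b)|^p\qquad\text{for all }b\in\mathcal B\text{ with }\|b\|\le1, \tag{3}$$
*and it is infinite if there is no such $p$.*

To turn sequences back into streams we use *fair-bit* streams, in which $W_i$ and $Z_i$ take the values $\pm1$ and have mean zero. With $\rho(\tau):=\mathbb E[W_0Z_{-\tau}]$, such a stream has $P_\tau(w,z)=(1+\rho(\tau)wz)/4$. Hence $V=|\rho(0)|$ and $V^S=\sup_S|\rho-\rho(0)|$.

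**Lemma 3** *Let $\rho\in\mathcal B$ have mean zero and a measure with $J<\infty$ atoms. If $\|\rho\|\le1/(8(J+1))$, then $\rho$ is the correlation sequence of a fair-bit stream. If $J=0$, the stream can be taken weakly mixing.*

**Lemma 4** *Let $1<p'<p(S)$. For all small $a>0$ there is a fair-bit stream with $|\rho(\tau)-a|\le a^{p'}$ for every $\tau\in S$. We may prescribe either $\rho(0)=a$ or $\rho(0)=0$.*

## 3 Estimation without Loss

Theorem 1 seems to leave room for sets that lose a constant or logarithmic factor, and for sets that suit one divergence but not another. Neither kind exists among the standard divergences.

A *schedule* is a random sequence of delays $\tau_i\in S$, defined for all large $i$, independent of the stream and satisfying $\tau_i<i$. It is *consistent* for a stream if the empirical law of the pairs $(W_i,Z_{i-\tau_i})$ converges to $\Pi$ almost surely.

**Theorem 5** *The following are equivalent.*

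1. *$p(S)=1$.*
2. *For some $\kappa>0$ and some $f$ that is affine on no neighborhood of $1$, every fair-bit stream has $I_f^S\ge\kappa I_f$.*
3. *$I_f^S\ge I_f$ for every $f$ and every stream, on arbitrary measurable alphabets.*
4. *For every fair-bit stream with $W_0$ independent of $Z_0$, mixtures of delays in $S$ make $\|P_0-P_h\|_1$ arbitrarily small.*
5. *For every $\delta>0$ there is a nonnegative $(\delta,\delta)$-filter on $S$.*
6. *Some schedule is consistent for every stream.*

Algorithm 1 gives the schedule. Like the method of [1], it creates one virtual pair per observation and does not depend on $f$.

> **Algorithm 1** Online Generation of Virtual Pairs
>
> 1. For each $j$, choose a nonnegative $(1/j,1/j)$-filter $h_j$ on $S$. Let $T_j$ be its largest delay.
> 2. Choose increasing times $n_j\ge j^2\max(T_1,\dots,T_j)$.
> 3. For $n_j<i\le n_{j+1}$, draw $\tau_i$ independently from $h_j$ and output $(W_i,Z_{i-\tau_i})$.

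Table 1 shows that the density of $S$ is a poor guide. The primes fail, while the much sparser set $\{\lfloor n^{3/2}\rfloor\}$ loses nothing.

Table 1: Exponents for all streams ($p$) and for weakly mixing streams ($p_0$, Section 5).

| Delays | $p(S)$ | $p_0(S)$ |
|---|---|---|
| A finite set; the powers of $3$ | $\infty$ | $\infty$ |
| The primes; the squares | $\infty$ | $1$ |
| $\{\lfloor n^{3/2}\rfloor\}$; a set with arbitrarily long runs | $1$ | $1$ |
| $S_r$ of Section 4 | $1/\omega(r)$ | $1/\omega(r)$ |

## 4 Delay Sets with Intermediate Exponents

The familiar sets in Table 1 have exponent $1$ or $\infty$. We now fill the gap.

Put $q_0=2$. For $j\ge1$, let $\mathcal L_j$ consist of any $j$ primes larger than $q_{j-1}^6$, and let $q_j$ be their product. For $0<r<1$, define
$$S_r:=\bigcup_{j\ge1}\{1\le n\le q_j^3:\ \text{at least }rj\text{ primes of }\mathcal L_j\text{ divide }n\}.$$
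The next two lemmas reduce the recovery of a mean from $S_r$ to analytic continuation from the interval $[r,1)$ to the origin.

**Lemma 6** *For each $b\in\mathcal B$ there is an analytic function $G$ on the unit disc with $|G|\le\|b\|$, $G(0)=M(b)$, and*
$$\liminf_{\tau\in S_r}b(\tau)\le G(z)\le\limsup_{\tau\in S_r}b(\tau)\qquad(r<z<1).$$

**Lemma 7** *There is an atomless probability measure whose Fourier coefficients $s(\tau)$ lie in $[0,1]$ and satisfy $\inf_{S_r}s\ge r/2$ and $\liminf_{\tau\in S_r}s(\tau)\ge r$ for every $r$.*

**Theorem 8** *Let $\omega(r):=1-\frac4\pi\arctan\sqrt r$. Then $p(S_r)=1/\omega(r)$. Consequently every value in $[1,\infty]$ is the exponent of some set of delays.*

By (2) and (3), $S_r$ detects every dependence on any alphabet: if $P_\tau=P_0$ for all $\tau\in S_r$, then $P_0=\Pi$. By Theorem 5, it guarantees no fixed fraction of that dependence.

The pieces of $S_r$ are Hamming balls in residue coordinates, a device used for recurrence in [9]. Analytic discs are a classical tool for measure algebras [13]. The measure in Lemma 7 adapts a product construction of Kaufman [12].

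## 5 Extension to Streams without Periodic Components

The primes fail because of exactly periodic signals. One may exclude these by assuming *weak mixing*, which means that spectral measures have no atoms away from zero. Let $\mathcal B_0$ be the subalgebra of $\mathcal B$ with this property. Let $p_0(S)\le p(S)$ be the least exponent $p\ge 1$ for which (3) holds on $\mathcal B_0$, or $\infty$ if there is none.

**Theorem 9** *Theorems 1 and 8 hold for weakly mixing streams with $p_0$ in place of $p$. Furthermore:*

1. *If $p_0(S)=1$, every weakly mixing stream has delays $\tau_k\in S$ with $P_{\tau_k}\to\Pi$.*
2. *If $p_0(S)>1$, then for every $\epsilon>0$ some weakly mixing stream has $V\ge2-\epsilon$ and $V^S\le\epsilon$.*
3. *The set $S^*=\bigcup_{k\ge2}k!\,S_{1/k}$ has $p_0(S^*)=1$, but no schedule on $S^*$ is consistent for all weakly mixing fair-bit streams.*

Recall that $V\le2$. So when the alphabet size is unrestricted, either single delays always suffice or almost total dependence can be hidden. Part 3 shows that the passage from good delays to one good schedule in Theorem 5 is special to the class of all ergodic streams.

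## Appendix

**Proof of Lemma 2** Let $p^*$ be the least exponent in (3). Suppose $\Lambda_S(\epsilon)<\infty$. In $\sum_\tau h(\tau)b(\tau)=\int\hat h\,d\nu$, split the circle into $\{0\}$, $\{0<|\theta|<\delta\}$ and the rest. Use filters of nearly minimal gain and let $\delta\to0$. The middle part vanishes, so
$$|M(b)|\le\Lambda_S(\epsilon)\sup_S|b|+\epsilon\|b\|. \tag{4}$$

If $1\le p'<p^*$, there is $b$ with $\|b\|\le1$ and $\sup_S|b|<m^{p'}$, where $m=|M(b)|>0$. Here $m<1$, since otherwise $b$ is the constant $\pm1$. Jensen's inequality gives $M(b^{2n})\ge m^{2n}$. Apply (4) to $b^{2n}$, with $n$ the largest integer such that $m^{2n}\ge2\epsilon$. This yields
$$\Lambda_S(\epsilon)\ge\tfrac12m^{-2n(p'-1)}\ge\tfrac12\big(m^2/2\epsilon\big)^{p'-1}.$$
Since also $\Lambda_S\ge1$, the lower limit of the expression in (1) is at least $p^*$.

Conversely, let $p^*<\infty$, $\epsilon\le\frac14$ and $\Lambda=\epsilon^{1-p^*}$. Considering whether or not $|M(b)|\le\epsilon$, we get from (3) that
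$$|M(b)|\le\epsilon+\Lambda\sup_S|b|\qquad(\|b\|\le1).$$
Let $K=\{0\}\cup\{|\theta|\ge\delta\}$. In $C(K)$, consider the convex set of transforms $\hat h$, where $h$ is real, finitely supported in $S$, and has $\|h\|_1\le\Lambda$. By Hahn–Banach, its distance from $1_{\{0\}}$ is the supremum of $M(b)-\Lambda\sup_S|b|$ over $b=\operatorname{Re}\hat\nu$, with $\nu$ on $K$ of norm at most one. This is at most $\epsilon$.

Choose $\hat h$ within $2\epsilon$ of $1_{\{0\}}$ and divide by $\hat h(0)\ge\frac12$. We obtain $\Lambda_S(4\epsilon)\le2\epsilon^{1-p^*}$. ∎

**Proof of Lemma 3** Write $\rho=\rho'+\rho''$ for the atomless and atomic parts. Both are real.

For $\rho'$ we use Krivine's sine transform [11]. The sequence $\sin(2\pi\rho')$ has an atomless measure $\nu$ of norm at most $\sinh(\pi/4)<1$. Put $\sigma=|\nu|+(1-\|\nu\|)\,d\theta$. The matrix measure $\left(\begin{smallmatrix}\sigma&\nu\\ \bar\nu&\sigma\end{smallmatrix}\right)$ is positive semidefinite and has real Fourier coefficients. It therefore defines a centered stationary Gaussian pair $(X_i,Y_i)$ with unit variances and $\mathbb E[X_0Y_{-\tau}]=\sin(2\pi\rho'(\tau))$.

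A Gaussian process with atomless spectrum is weakly mixing [15]. The arcsine formula gives
$$\mathbb E[\operatorname{sgn}X_0\operatorname{sgn}Y_{-\tau}]=4\rho'(\tau).$$

Next write $\rho''(\tau)=\sum_{j\le J}a_je(\tau\theta_j)$, with the $\theta_j$ distinct and nonzero. Independently of $(X,Y)$, draw $(g_j)$ from Haar measure on the closure of $\{(e(n\theta_j))_j:n\in\mathbb Z\}$. Rotation by $(e(\theta_j))_j$ is ergodic on this group, and the $g_j$ are centered and orthonormal. Set
$$A_i=4J\sum_ja_jg_je(i\theta_j),\qquad B_i=\frac1J\sum_jg_je(i\theta_j),$$
or $A=B=0$ if $J=0$. These variables are real, by the conjugate symmetry of the atoms. They lie in $[-1,1]$ and satisfy $\mathbb E[A_0B_{-\tau}]=4\rho''(\tau)$.

Finally, draw the signs $W_i,Z_i$ conditionally independently, with means $(\operatorname{sgn}X_i+A_i)/2$ and $(\operatorname{sgn}Y_i+B_i)/2$. Their correlation sequence is $\rho$. The process is a factor of the product of an ergodic rotation and a weakly mixing system, so it is ergodic. When $J=0$ there is no rotation, and it is weakly mixing. ∎

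**Proof of Lemma 4** Choose $p''\in(p',p(S))$. By Lemma 2 there is $b$ with $\|b\|\le1$, $m=|M(b)|\in(0,1)$ and $\sup_S|b|<m^{p''}$. After deleting a small symmetric tail of its nonzero atoms, we may assume that its measure has finitely many atoms, say $J$. The measure of $b^{2n}$ then has at most $(2n+1)^J$ atoms.

Define
$$\rho(\tau)=a\Big(1-\frac{b(\tau)^{2n}}{M(b^{2n})}\Big)\qquad(\tau\ne0),$$
and give $\rho(0)$ the prescribed value. Then $M(\rho)=0$ and $\|\rho\|\le5am^{-2n}$. On $S$ we have $|\rho-a|\le am^{2n(p''-1)}$.

Take the least $n$ with $m^{2n(p''-1)}\le a^{p'-1}$. Then $n=O(\log(1/a))$ and $\|\rho\|=O(a^{(p''-p')/(p''-1)})$. The number of atoms is only polylogarithmic in $1/a$, so Lemma 3 applies for small $a$. ∎

**Proof of Theorem 1** Write $p=p(S)$.

*Upper bound on $\psi$.* Streams of i.i.d. pairs give $\psi(t)\le t$ for small $t$. If $1<p'<p$, use Lemma 4 with $\rho(0)=a$. It gives $V=a$ and $V^S\le a^{p'}$. For the other two divergences, Taylor expansion gives $I_f\asymp a^2$ and $I_f^S=O(a^{2p'})$. In each case $\psi(t)=O(t^{p'})$.

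*Lower bound on $\psi$.* Let $p<\infty$. Consider a cell with masses $x$, $x_\tau$ and $y>0$ under $P_0$, $P_\tau$ and $\Pi$. Put $d=|\sqrt x-\sqrt y|$, so that $d\le|x-y|/\sqrt y$. By (2), $x\le\sqrt y$, and the sequence $x-x_\tau$ has mean $x-y$ and norm at most $2\sqrt y$. Hence (3) gives
$$\sup_{\tau\in S}|x-x_\tau|\ge\lambda|x-y|,\qquad\lambda:=(d/2)^{p-1}\le1. \tag{5}$$
Since $d\ge|x-y|/2$ and the number of cells is fixed, $V^S\ge cV^p$ for a constant $c>0$.

By (5) and the concavity of the square root,
$$\sup_{\tau\in S}|\sqrt x-\sqrt{x_\tau}|\ge\lambda\big(\sqrt{x+|x-y|}-\sqrt x\big)\ge\lambda d/3.$$
So the Hellinger reading is at least a constant times $d^{2p}$, for every cell. This settles the Hellinger case.

The KL reading is at least the Hellinger reading. It remains to show that mutual information at least $t$ forces some cell to have $d^2\ge t^{1+o(1)}$. A cell contributes $x\log(x/y)-x+y$ to the mutual information. If $x\le4y$, this is at most $(x-y)^2/y\le9d^2$. If $x>4y$, then $d^2\le x\le4d^2$ and $x/y\le1/x$, so it is at most $4d^2\log(1/d^2)$. The claim follows. ∎

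**Proof of Theorem 5**

*1 ⇒ 5.* Suppose there is no nonnegative $(\delta,\delta)$-filter. In $C(\{|\theta|\ge\delta\})$, the convex hull of the functions $e(\tau\theta)$, $\tau\in S$, is then at distance at least $\delta$ from zero. Hahn–Banach gives $b\in\mathcal B$ with $\|b\|\le1$, $M(b)=0$ and $b\ge\delta$ on $S$. The sequence $(1-b)/2$ violates (3) with $p=1$.

*5 ⇒ 3 ⇒ 2.* For the filters $h_j$ of Algorithm 1, dominated convergence and (2) give $P_{h_j}\to\Pi$. Lower semicontinuity and convexity yield
$$I_f\le\liminf_jI_f(P_0,P_{h_j})\le I_f^S.$$
On general alphabets, $I_f$ is the supremum of its values over finite quantizations of $W$ and $Z$, and quantization cannot increase a reading [14]. This proves statement 3, of which statement 2 is a special case.

*2 ⇒ 1.* Subtract a supporting line at $1$, so that $f\ge0$. If $p(S)>1$, take the stream of Lemma 4 with $\rho(0)=a$. Then $I_f=\frac12(f(1+a)+f(1-a))>0$. For $\tau\in S$, the likelihood ratio $P_0/P_\tau$ is within $2a^{p'}$ of $1$. By convexity, for small $a$,
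$$I_f^S\le2a^{p'-1}\max\{f(1+a),f(1-a)\}\le4a^{p'-1}I_f.$$
Letting $a\to0$ contradicts statement 2.

*5 ⇒ 6.* Fix a letter $z$ and put $x_i=1\{Z_i=z\}-\Pr(Z_0=z)$. Put $y_i=(h_j*x)_i$ for $n_j<i\le n_{j+1}$. We first show that $n^{-1}\sum_{i\le n}y_i^2\to0$ almost surely.

Let $u$ be uniform on $\{1,\dots,H\}$. For large $j$ we have $|\hat h_j|^2\le j^{-2}+2|\hat u|^2$ on the whole circle. Let $E$ be an interval inside block $j$. Apply Parseval's identity to $x$ restricted to $E$ and the $T_j$ preceding times:
$$\sum_{i\in E}y_i^2\le j^{-2}|E|+2\sum_{i\in E}(u*x)_i^2+O(T_j+H).$$
By the choice of $n_j$, the error terms from blocks that meet $[1,n]$ sum to $o(n)$. Birkhoff's theorem then gives
$$\limsup_n\frac1n\sum_{i\le n}y_i^2\le2\,\mathbb E(u*x)_0^2.$$
The right side tends to zero as $H\to\infty$, by the mean ergodic theorem.

Given the stream, the indicators $1\{W_i=w,Z_{i-\tau_i}=z\}$ are independent, with means $1\{W_i=w\}(\Pr(Z_0=z)+y_i)$. The strong law, Cauchy–Schwarz and Birkhoff's theorem show that their averages converge to $\Pi(w,z)$.

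*6 ⇒ 4 ⇒ 1.* The expected empirical law of a schedule is a mixture $P_h$, so statement 6 implies statement 4. If $p(S)>1$, Lemma 4 with $\rho(0)=0$ gives $P_0=\Pi$ and $\|P_0-P_h\|_1\ge a-a^{p'}>0$ for every mixture. So statement 4 fails. ∎

**Proof of Lemma 6** Write $q=q_j$ and $L=q^3$. For complex $|z|\le1$ and $1\le n\le L$, set
$$h_{j,z}(n)=\frac1L\prod_{\ell\in\mathcal L_j}\big(1-z+z\ell\,1\{\ell\mid n\}\big).$$
Each factor equals $1+z\sum_{a=1}^{\ell-1}e(an/\ell)$. By the Chinese remainder theorem,
$$\hat h_{j,z}(\theta)=\sum_{a=0}^{q-1}z^{k(a)}D(\theta+a/q),\qquad D(\theta)=\frac1L\sum_{n=1}^Le(n\theta),$$
where $k(a)$ counts the primes in the reduced denominator of $a/q$.

We have $|D(\theta)|\le\min\{1,1/(2L|\theta|)\}$. At most one of the points $\theta+a/q$ is at distance less than $1/(2q)$ from zero. Hence $|\hat h_{j,z}|\le1+q^2/L=1+1/q$.

The polynomials $G_j(z)=\sum_nh_{j,z}(n)b(n)$ are therefore bounded by $(1+1/q_j)\|b\|$ on the disc. By Montel's theorem, a subsequence converges to an analytic $G$ with $|G|\le\|b\|$. Since $h_{j,0}$ is uniform, $G(0)=M(b)$.

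For $r<z<1$, $h_{j,z}$ is a probability distribution. Under it the $j$ events $\{\ell\mid n\}$ are independent, each with probability at least $z$. Thus $h_{j,z}(S_r)\to1$. Each integer has mass at most $q_j^{-2}$, so the mass also leaves every finite set. The bounds on $G(z)$ follow. ∎

**Proof of Lemma 7** Let $K_m(\theta)=\sum_{|k|<m}(1-|k|/m)e(k\theta)\ge0$ be the Fejér kernel, and put
$$F_j(\theta)=\frac1j\sum_{\ell\in\mathcal L_j}K_{q_j^4}(\ell\theta).$$
Each $F_j$ is nonnegative, has nonnegative coefficients, and has constant term one.

The product $F_1\cdots F_j$ has degree below $2q_j^5$, while the nonzero frequencies of $F_{j+1}$ exceed $q_j^6$ in modulus. So later factors do not change the coefficients at $|n|\le q_j^6/2$. The products therefore converge weakly to a probability measure with coefficients $0\le s\le1$.

Since $s$ vanishes on the intervals $(2q_j^5,q_j^6/2]$, we have $M(s^2)=0$. By Wiener's lemma the measure is atomless. Finally, for $n$ in the $j$th piece of $S_r$,
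$$s(n)\ge\hat F_j(n)=\frac1j\sum_{\ell\in\mathcal L_j,\ \ell\mid n}\Big(1-\frac n{\ell q_j^4}\Big)\ge r\Big(1-\frac1{q_j}\Big).\qquad∎$$

**Proof of Theorem 8** The harmonic measure at $0$ of the slit $[r,1)$ in the unit disc is $\omega(r)$. Indeed, a Möbius map followed by a square root sends the slit disc to a half-disc, the slit to its diameter, and $0$ to $i\sqrt r$.

The two-constants theorem [16] says that an analytic $G$ with $|G|\le1$ on the disc and $|G|\le\epsilon$ on the slit has $|G(0)|\le\epsilon^{\omega(r)}$. With Lemma 6 this gives (3) for $p=1/\omega(r)$.

For the converse we use Bremermann's approximation theorem [17]. A continuous subharmonic function on a disc is, on each compact subset, a uniform limit of functions $\max_{k\le N}\lambda_k\log|g_k|$, with $\lambda_k>0$ and $g_k$ analytic on the disc.

Fix $0<r'<r$, $0<\beta<1$, $1<R<1/\beta$ and $\epsilon>0$. Let $U$ be the harmonic measure of $[\beta r',1)$, extended by $1$ on that slit. Then $v(z)=-U(\beta z)$ is continuous, subharmonic and nonpositive on $|z|<1/\beta$, and it equals $-1$ on $[r',1]$.

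Approximate $v$ on $|z|\le R$, keep the term attaining the maximum at $0$, and multiply its analytic function by a constant. We obtain $\lambda>0$ and an analytic $g$ with $g(0)>0$ such that
$$\lambda\log|g|\le v\quad\text{on }|z|\le R,\qquad\lambda\log g(0)\ge-\omega(\beta r')-\epsilon.$$
By Cauchy's estimates, the Taylor coefficients of $g^n$ have absolute sum at most $R/(R-1)$.

Take $s$ from Lemma 7, and let $E$ be the finite set of $\tau\in S_r$ with $s(\tau)<r'$. The sequences
$$b_n=(1-1_E)\operatorname{Re}\big(g(s)^n\big)$$
lie in $\mathcal B_0$ and have bounded norms. Every positive power of $s$ has an atomless measure, so
$$M(b_n)=g(0)^n\ge e^{-n(\omega(\beta r')+\epsilon)/\lambda},\qquad\sup_{S_r}|b_n|\le e^{-n/\lambda}.$$
Letting $n\to\infty$ shows that any exponent in (3) satisfies $p\,(\omega(\beta r')+\epsilon)\ge1$. Now let $\epsilon\to0$, $\beta\to1$ and $r'\to r$.

The function $\omega$ maps $(0,1)$ onto $(0,1)$, and Table 1 supplies the exponents $1$ and $\infty$. ∎

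**Proof of Theorem 9** For weakly mixing streams the sequences in (2) lie in $\mathcal B_0$. If $b\in\mathcal B_0$ in the proof of Lemma 4, then $\rho$ has no atoms and the resulting stream is weakly mixing. The proof of Theorem 1 therefore applies with $p_0$. The sequences $b_n$ above lie in $\mathcal B_0$, so $p_0(S_r)=p(S_r)$.

*Part 1.* The sequence $b(\tau)=\sum_{w,z}(P_\tau(w,z)-\Pi(w,z))^2$ has an atomless measure and values in $[0,2]$. If $\inf_Sb>0$, then $\sup_S|2-b|<2=M(2-b)$. After scaling, this contradicts $p_0(S)=1$.

*Part 2.* Fix a small $\eta>0$. Lemma 4 gives a weakly mixing fair-bit stream with $\rho(0)=a\le\frac18$ and $|\rho-a|\le\eta a$ on $S$. Take $N=\lceil1/(\eta a^2)\rceil$ independent copies. Together they are again weakly mixing.

The statistic $\sum_kW^{(k)}Z^{(k)}$ has mean $Na$ under $P_0$ and mean $0$ under $\Pi$, with both variances at most $N$. Chebyshev's inequality gives $V\ge2-16\eta$. For $\tau\in S$,
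$$\|P_\tau-P_0\|_1^2\le\chi^2(P_\tau,P_0)=\Big(1+\frac{(\rho(\tau)-a)^2}{1-a^2}\Big)^N-1\le e^{4\eta}-1.$$

*Part 3.* Let $b\in\mathcal B_0$ and $\rho=b-M(b)$. The sequence $n\mapsto\rho(k!\,n)^2$ has an atomless measure and norm at most $\|\rho\|^2$. Lemma 6 and the Schwarz lemma give
$$\inf_{n\in S_{1/k}}\rho(k!\,n)^2\le\|\rho\|^2/k.$$
Hence $\inf_{S^*}|\rho|=0$, so $\sup_{S^*}|b|\ge|M(b)|$ and $p_0(S^*)=1$.

Suppose a schedule on $S^*$ were consistent for all weakly mixing fair-bit streams. Let $h_n$ be the expected empirical law of its delays up to time $n$. By Lemma 3 and scaling,
$$\sum_\tau h_n(\tau)\rho(\tau)\to0\quad\text{whenever }\rho\in\mathcal B\text{ has an atomless measure}. \tag{6}$$
Apply (6) to the sequence equal to $s(\tau/k!)$ on multiples of $k!$ and to zero elsewhere. By Lemma 7, $h_n(k!\,S_{1/k})\to0$ for each $k$. So $h_n$ concentrates on the multiples of any fixed integer, and $\hat h_n(\theta)\to1$ for every rational $\theta$.

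In the compact metrizable space of probability measures on the circle, the sets
$$\Big\{\mu:\operatorname{Re}\int\hat h_n\,d\mu>\tfrac12\text{ for some }n\ge m\Big\},\qquad m\ge1,$$
are therefore open and dense. The atomless measures form a dense $G_\delta$ set. By Baire's theorem some atomless $\mu$ lies in all these sets, and $\rho=\operatorname{Re}\hat\mu$ contradicts (6). ∎

**Entries of Table 1** An exponent is infinite whenever some sequence in the relevant algebra has nonzero mean and vanishes on $S$.

- For finite $S$, take $1-1_S\in\mathcal B_0$.
- For the powers of $3$, take $\frac12-\hat\mu\in\mathcal B_0$, where $\mu$ is the atomless Riesz product $\prod_{k\ge0}(1+\cos2\pi3^k\theta)$.
- For the primes and the squares, take the indicators of $0\bmod4$ and $2\bmod4$ respectively. These lie in $\mathcal B$.

For the entries equal to one, average $e(\tau\theta)$ over $S$. The averages over long runs, or over initial segments of $\{\lfloor n^{3/2}\rfloor\}$ [7], tend to zero for every $\theta\ne0$. Those over the squares and the primes tend to zero for every irrational $\theta$, by the theorems of Weyl and Vinogradov. By dominated convergence, the corresponding averages of $b$ tend to $M(b)$, on $\mathcal B$ in the first case and on $\mathcal B_0$ in the second. This gives (3) with $p=1$. ∎
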